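# The Throughput Lost per Unit Area by Localized Link Scheduling Under Physical Interference: A Transition at Path-Loss Exponent Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much throughput a planar wireless network must give up when each link is scheduled from the positions and traffic within distance $\rho$ only, without collision feedback. Zhou et al. showed that localized algorithms can support a fraction of the capacity region under physical interference. We determine the optimal order of a different measure, the worst-case feasible traffic left unserved per unit area. We assume link lengths in a fixed interval below the maximum range, an SINR threshold of at least one, and a network much wider than $\rho$. For path-loss exponent $\kappa$, the optimal loss is $\Theta(\rho^{4/\kappa-2})$ if $2<\kappa<4$, $\Theta(\log\rho/\rho)$ if $\kappa=4$, and $\Theta(1/\rho)$ if $\kappa>4$. The lower bound uses links of equal length and allows shared randomness and collisions. The matching algorithm never causes a collision. For collision-free policies that may relay information over any number of hops of length at most $\rho$, the optimal loss is $\Theta(\rho^{4/\kappa-2})$ for every $\kappa>2$.

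**Index Terms:** localized link scheduling, physical interference model, lower bound, maximum weighted independent set of links (MWISL), capacity region.

## I. Introduction

Link scheduling decides which wireless links transmit in each time slot. A central scheduler attains the whole capacity region by repeatedly choosing a maximum weighted independent set of links (MWISL), with queue lengths as weights [2]. In a large network it is preferable that each decision use only nearby information.

Under range-based interference models this restriction is cheap. One cuts the plane into squares of side about $\rho$, silences strips of constant width between them, and solves each square separately [3], [4]. Only an $O(1/\rho)$ fraction of the area is wasted. Under the physical, or SINR, model, every transmitter affects every receiver, so the squares cannot be separated completely.

Zhou, Li, Liu, Mao, Tang and Li [1] handled this by combining silent strips with a fixed interference margin at every receiver. Their guarantee is a constant fraction of the capacity region, below $1/4$, with a further logarithmic loss under uniform power. They ask how far the efficiency of localized scheduling can be improved.

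We answer this question for total throughput. Our measure is the *loss*: the growth rate of the total backlog per unit area, under traffic that a central scheduler could carry in full. Its optimal order is

$$
\varphi(\rho)=\begin{cases}\rho^{4/\kappa-2},&2<\kappa<4,\\ (\log\rho)/\rho,&\kappa=4,\\ 1/\rho,&\kappa>4.\end{cases}
$$

Thus cumulative interference makes locality asymptotically more expensive than in range-based models exactly when $\kappa\le4$. For $\kappa=3$, the value simulated in [1], the loss is $\Theta(\rho^{-2/3})$.

There are three contributions. All concern large planar networks with fixed physical parameters, a fixed interval of link lengths, and threshold $\sigma\ge1$. They cover both power settings of [1].

1. Every policy that uses only the positions and traffic within distance $\rho$ has worst-case loss $\Omega(\varphi(\rho))$. The main tool is an isoperimetric inequality that counts the transmissions lost where two different optimal schedules meet.
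2. A collision-free algorithm attains loss $O(\varphi(\rho))$ and also stabilizes a constant fraction of the capacity region. On networks without holes and with weights in $[1/2,1]$, the best localized approximation ratio for MWISL is $1-\Theta(\varphi(\rho))$.
3. Collision-free policies that relay information, as the algorithms of [1] do through their queues and previous schedules, have optimal loss $\Theta(\rho^{4/\kappa-2})$. Relaying therefore improves the order of the loss if and only if $\kappa\ge4$.

Section II fixes the model. Section III proves the lower bound, Section IV gives the algorithm, and Section V treats relaying. Section VI reviews earlier work, Section VII discusses the scope of the results, and Section VIII concludes. The longer auxiliary proofs are in the appendices.

## II. Models and Assumptions

### A. Network communication model

A network is a finite set of links $l=(u_l,v_l)$ whose senders $u_l$ lie in $[0,L)^2$. Lengths lie in $[r,R]$, and we scale distances so that $R=1$. A link belongs to a region if its sender does. The distance between two links is the distance between their senders. A *cell* is a unit square of the integer grid.

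### B. Interference model

Link $l$ uses power $P_l=P\|l\|^\beta$, where $0\le\beta<\kappa$ and $\kappa>2$. The case $\beta=0$ is uniform power, and $\beta>0$ is called the linear power setting in [1]. When a set $S$ is active, a link $l\in S$ *succeeds* if

$$
I^l_S:=\sum_{l'\in S\setminus\{l\}}\eta P_{l'}\|u_{l'}v_l\|^{-\kappa}\ \le\ I^l_{\max}:=\frac{\eta P_l\|l\|^{-\kappa}}{\sigma}-\xi .
$$

Here $\eta$ is the reference loss factor, $\xi\ge0$ is the noise, and $\sigma\ge1$ is the threshold. A set is *feasible* if all its links succeed. We assume $I_{\max}:=\eta P/\sigma-\xi>0$. Every link has $I^l_{\max}\ge I_{\max}$.

All constants, including those hidden in $O$, $\Omega$ and $\Theta$, may depend on $\kappa,\sigma,\xi,\eta,P,\beta,r$. They do not depend on $\rho$, $L$ or the number of links.

**Lemma 1.** *There are constants $m_0,C_1$ with the following properties. A feasible set has at most $m_0$ links in each cell. If a set has at most $m_0$ links in each cell, its links at distance at least $x\ge2$ from $l$ cause interference at most $C_1x^{2-\kappa}$ at $v_l$.*

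*Proof.* Each other link in the cell of $l$ causes at least $\eta Pr^\beta3^{-\kappa}$ at $v_l$, while $I^l_{\max}\le\eta Pr^{\beta-\kappa}/\sigma$. This gives $m_0$. There are $O(4^ix^2)$ links at distance in $[2^ix,2^{i+1}x)$ from $l$, and each causes $O((2^ix)^{-\kappa})$. Summing over $i\ge0$ gives $C_1$. ∎

### C. Traffic models and scheduling

Flows are single-hop. The arrivals $A_l(t)\in\{0,\dots,A_{\max}\}$ have mean $\lambda_l$ and, unless stated otherwise, are i.i.d. over time. Queues start empty and satisfy

$$
Q_l(t+1)=\max\{0,Q_l(t)-S_l(t)\}+A_l(t+1),
$$

where $S_l(t)$ indicates that $l$ is active and succeeds. An active link transmits even if its queue is empty. The capacity region $\Lambda$ is the convex hull of the indicator vectors of feasible sets.

**Definition 1.** The *loss at horizon $T$* is $\frac1{TL^2}\sum_l\mathbb E\,Q_l(T)$. The *long-run loss* is its upper limit as $T\to\infty$.

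For $\lambda\in\Lambda$, a central scheduler attains long-run loss zero by time sharing.

**Definition 2.** The *input* of a link consists of its endpoints, its rate and its arrivals so far. A policy is *$\rho$-localized* if each link decides whether to be active from the inputs of the links within distance $\rho$, the time, $L$, and a random seed shared by the whole network. It is *collision-free* if its active set is feasible for every network and every traffic.

A localized policy may cause collisions, but it is not told of them.

A *$\rho$-localized rule for MWISL* is defined in the same way for a single slot, with a weight in $[0,1]$ replacing the traffic of each link. Its *value* is the expected weight of the successful links. We write $\mathrm{OPT}$ for the largest weight of a feasible set.

## III. The Lower Bound

### A. Basic idea

We place a small gadget at each point of a lattice. A gadget can work at full efficiency in a *tight* state with two transmitters, or in a *heavy* state with at least three. In the tight state one receiver has no spare tolerance.

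We build two networks that look the same in certain regions. One must use the tight state half of the time, and the other contains regions that must always be heavy. A localized policy cannot tell the networks apart, so in one of them large tight and heavy regions coexist.

A heavy region adds interference of order $x^{2-\kappa}$ at distance $x$. Silencing one link offsets this amount within a radius of order $x^{1-2/\kappa}$. The density of silenced links should therefore be of order $x^{4/\kappa-2}$, and the average of this quantity over $1\le x\le\rho$ is of order $\varphi(\rho)$. Lemma 5 proves this estimate for regions of arbitrary shape.

### B. Detailed description

All links have length 1, so the power setting is irrelevant. Put $h=(\eta P/I_{\max})^{1/\kappa}\ge1$. A sender at distance $d$ causes interference $I_{\max}(h/d)^\kappa$. A link *blocks* another if its sender is at distance less than $h$ from the other's receiver.

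Identify the plane with $\mathbb C$, and let $\omega=e^{2\pi i/3}$ and $\tau=0.95h$. Table I defines the seven links of the gadget and gives each a *score*.

**Table I. The gadget**

| Link | Sender | Receiver | Score |
|---|---|---|---|
| $p$ | $0$ | $e^{i\psi}$ | 2 |
| $q$ | $h+1$ | $h+2$ | 2 |
| $g$ | $h+1/2$ | $h+3/2$ | 2 |
| $p_\pm$ | $(\tau+1)\omega^{\pm1}$ | $\tau\omega^{\pm1}$ | 1 each |
| $q_\pm$ | $h+1-(\tau+1)\omega^{\pm1}$ | $h+1-\tau\omega^{\pm1}$ | 1 each |

Inside a set, $p_\pm$ stands for both $p_+$ and $p_-$, and likewise for $q_\pm$.

**Lemma 2.** *There are constants $\psi_0,\zeta>0$ such that the following hold for $0\le\psi\le\psi_0$.*

*(a) Link $p$ blocks $p_\pm$, link $q$ blocks $q_\pm$ and $g$, and link $g$ blocks $p$.*

*(b) In each of $\{p,q_\pm\}$, $\{p_\pm,q\}$, $\{p_\pm,g\}$ and $\{p_\pm,q_\pm\}$, every link receives interference at most $I_{\max}-\zeta$. So does $q$ in $\{p,q\}$.*

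*(c) The interference of $q$ on $p$ equals $I_{\max}$ at $\psi=0$ and is at most $I_{\max}-\zeta$ at $\psi=\psi_0$.*

*(d) Each link other than $p$ causes at least $\zeta$ at the receiver of $p$.*

*Proof.* See Appendix A. ∎

**The lattice.** Let $b$ be a large constant and $n=\lfloor L/b\rfloor$. Each *site* $z\in\{0,\dots,n-1\}^2$ has a copy of the gadget translated by $b(z+(\frac12,\frac12))$. We choose $b$ so that three conditions hold.

- Each gadget lies within distance $b/3$ of its origin.
- All links of all other sites together cause less than $\zeta$ at any receiver. This is possible because $\kappa>2$.
- In units of $I_{\max}(h/b)^\kappa$, a sender of site $y$ causes between $0.9|y-z|^{-\kappa}$ and $1.1|y-z|^{-\kappa}$ at any receiver of a site $z\ne y$.

**Tuning.** For a set $Z$ of sites, the *reference schedule* activates $\{p,q\}$ at every site of $Z$. To *tune for $Z$* is to choose $\psi$ at each site of $Z$ so that its link $p$ receives exactly $I_{\max}$ in this schedule. Lemma 2(c) and continuity provide such an angle. The choices do not affect one another, since no sender moves. The reference schedule is then feasible by Lemma 2(b).

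**The two networks.** Let $N$ be the least power of two with $N\ge N_0$ and $bN/8>\rho$, where $N_0\ge8$ is the constant of Lemma 5. Thus $N=\Theta(\rho)$. We take $L\ge C_0\rho$ with $C_0$ large enough that $n\ge N$.

Starting at a corner, tile the lattice by $k_0=\lfloor n/N\rfloor^2$ *boxes* of $N\times N$ sites. Then $k_0N^2=\Theta(L^2)$. The sites in columns $[0,N/2)$ of a box are *pinned*. All other sites, including those outside the boxes, are *neutral*. The sites in columns $[5N/8,7N/8)$ of a box form its *core*. Links at core sites are farther than $\rho$ from all links at pinned sites.

Tune for the set of all sites. The networks $\mathcal N_1$ and $\mathcal N_2$ keep the links listed in Table II.

**Table II. Links and arrival rates**

| Site | Links kept | Rate of each link |
|---|---|---|
| Neutral, in both networks | $p,p_\pm,q,q_\pm$ | $1/2$ |
| Pinned, in $\mathcal N_1$ | $p,p_\pm,q,g$ | $1/2$ |
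| Pinned, in $\mathcal N_2$ | $p_\pm,q$ | $1$ |

Both rate vectors lie in the capacity region, by Lemma 2(b) and the choice of $b$. In $\mathcal N_1$, alternate the reference schedule with the schedule that uses $\{p_\pm,q_\pm\}$ at neutral sites and $\{p_\pm,g\}$ at pinned sites. In $\mathcal N_2$, alternate $\{p,q_\pm\}$ with $\{p_\pm,q\}$ at neutral sites, and keep all pinned links active.

### C. Theoretical analysis and proof

Fix any active set in either network. The score of a site is the total score of its successful links. A site is *defective* if its score is below 4, *tight* if both $p$ and $q$ succeed, and *heavy* otherwise. Denote these three sets of sites by $\mathcal D$, $\mathcal T$ and $\mathcal H$. For finite $Y\subset\mathbb Z^2$, put

$$
U_Y(z)=\sum_{y\in Y\setminus\{z\}}|y-z|^{-\kappa}.
$$

**Lemma 3.** *Every site has score at most 4. The active set at a tight site is exactly $\{p,q\}$, and a heavy site has at least three active links. Moreover,*

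$$
U_{\mathcal H}(z)\le5\,U_{\mathcal D}(z)\qquad\text{for all }z\in\mathcal T. \tag{1}
$$

*Proof.* By Lemma 2(a), the group $\{p,p_\pm\}$ contributes at most 2. So do the remaining links, since no site keeps both $g$ and $q_\pm$. As $p$ and $g$ cannot both succeed, the only pair with score 4 is $\{p,q\}$. Hence a heavy site has at least three active links.

By tuning, $q$ alone causes more than $I_{\max}-\zeta$ at $p$. Lemma 2(d) then excludes a third active link at a tight site.

Let $z\in\mathcal T$, and compare the interference at its link $p$ with that in the reference schedule. Tight sites cause no change. In the units above, a heavy site $y$ adds at least $(2.7-2.2)|y-z|^{-\kappa}$, and a defective site $y$ removes at most $2.2|y-z|^{-\kappa}$. Since $p$ succeeds, the total change is not positive. Thus $0.5U_{\mathcal H}(z)\le2.2U_{\mathcal D}(z)$. ∎

The next lemma limits the number of receivers that defective sites can relieve.

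**Lemma 4.** *For finite $Y\subset\mathbb Z^2$ and $0<\delta\le1$, only $O(|Y|\delta^{-2/\kappa})$ points $z\in\mathbb Z^2$ have $U_Y(z)\ge\delta$.*

*Proof.* Put $s=\delta^{-1/\kappa}$. There are $O(|Y|s^2)$ points within distance $s$ of $Y$. The sum of $U_Y$ over all other points is $O(|Y|s^{2-\kappa})$. Hence $O(|Y|s^{2-\kappa}/\delta)=O(|Y|s^2)$ of them have $U_Y\ge\delta$. ∎

Call an $N\times N$ box *mixed* if it contains at least $N^2/40$ points of each of $\mathcal T$ and $\mathcal H$.

**Lemma 5.** *There is a constant $N_0$ with the following property. Let $N\ge N_0$ be a power of two. Let $\mathcal T,\mathcal H,\mathcal D\subset\mathbb Z^2$ be disjoint finite sets that satisfy (1) and have $k$ disjoint mixed boxes. Then:*

*(a) $|\mathcal D|=\Omega(kN^{4/\kappa})$.*

*(b) If these boxes are contained in $\mathcal T\cup\mathcal H\cup\mathcal D$, then $|\mathcal D|=\Omega(kN^2\varphi(N))$.*

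*Proof.* See Appendix B. ∎

**Theorem 1.** *Let $\rho\ge2$ and $L\ge C_0\rho$.*

*(a) For every $\rho$-localized policy and every horizon $T$, the loss on one of $\mathcal N_1,\mathcal N_2$ is $\Omega(\varphi(\rho))$. The same holds for the long-run loss. Arrivals may be independent Bernoulli, or periodic with a packet in each odd slot at the links of rate $1/2$.*

*(b) Every $\rho$-localized rule for MWISL has value at most $\mathrm{OPT}-\Omega(\varphi(\rho)L^2)$ on some network with weights in $\{1/2,1\}$.*

*Proof.* We prove (a) in two phases. The first relates the loss to defective sites, and the second forces mixed boxes.

**Phase I.** Choose a slot uniformly from $\{0,\dots,T-1\}$. Let $s_l$ be the probability that $l$ succeeds in it. In either network, define $e$ by

$$
ek_0N^2=\sum_l\max\{0,\lambda_l-s_l\}.
$$

For both kinds of arrivals, $\mathbb E\,Q_l(T)\ge T\max\{0,\lambda_l-s_l\}$. So the loss is $\Omega(e)$, and it suffices to show $e=\Omega(\varphi(N))$ in one network.

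At every site, the rates weighted by the scores sum to 4. A site has score at most 4, a defective site has score at most 3, and a link has score at most 2. Therefore

$$
\mathbb E|\mathcal D|\le2ek_0N^2. \tag{2}
$$

In particular, a uniformly random core site is defective with probability at most $8e$, and a uniformly random pinned site with probability at most $4e$.

**Phase II.** Let $a$ be the probability that the active set at a random core site is exactly $\{p,q\}$. Core links see identically distributed inputs in the two networks, so $a$ is the same in both. By Lemma 3, a nondefective site is tight exactly when its active set is $\{p,q\}$. Choose a box uniformly at random.

If $a\ge1/4$, consider $\mathcal N_2$. Let $F_1$ be the fraction of the box's core sites that are tight, and $F_2$ the fraction of its pinned sites that are heavy. Pinned sites cannot be tight here, so

$$
\mathbb EF_1\ge\tfrac14-8e,\qquad \mathbb EF_2\ge1-4e.
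$$

If $a<1/4$, consider $\mathcal N_1$. Now let $F_1$ be the fraction of the core sites that are heavy, and $F_2$ the fraction of the pinned sites that are tight. At a random pinned site, $p$ succeeds with probability at least $1/2-2e$. When it does, $g$ is inactive, so the site is tight or defective. Hence

$$
\mathbb EF_1\ge\tfrac34-8e,\qquad \mathbb EF_2\ge\tfrac12-6e.
$$

If $e\ge1/280$ in the chosen network, we are done because $\varphi$ is bounded. Otherwise, in both cases,

$$
\mathbb E\min\{F_1,F_2\}\ge\mathbb E(F_1+F_2)-1\ge\tfrac15.
$$

So $\min\{F_1,F_2\}\ge1/10$ with probability at least $1/10$, and the box is then mixed. The expected number of mixed boxes is thus at least $k_0/10$.

Applying Lemma 5(b) to each outcome gives $\mathbb E|\mathcal D|=\Omega(k_0N^2\varphi(N))$. By (2), $e=\Omega(\varphi(N))$. One of the two networks is chosen for infinitely many $T$, which gives the long-run statement.

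For (b), give each link half its score as weight, and keep only $\{p,q\}$ at the pinned sites of $\mathcal N_1$. Both networks then have $\mathrm{OPT}=2n^2$. Define $ek_0N^2$ as $\mathrm{OPT}$ minus the value of the rule. Inequality (2) still holds. Every nondefective pinned site of $\mathcal N_1$ is now tight, so the estimates of Phase II hold as well. ∎

## IV. The Matching Algorithm

### A. Basic idea

The algorithms of [1] reserve the same margin at all receivers of a square. The lower bound suggests a margin that decays with the distance $x$ from the boundary, in proportion to $x^{2-\kappa}$. We show that this tapered margin costs $O(\varphi(\rho))$ links per unit area. Each square also considers a sparse schedule, which serves the links near its boundary.

### B. Detailed description

Partition the plane into fixed grid squares of side $K=\lfloor\rho/\sqrt2\rfloor$. The *depth* $x_l$ is the distance from $u_l$ to the complement of its square. Fix a constant $x_0\ge2$ with $C_1x_0^{2-\kappa}\le I_{\max}/2$. A set $X$ of links in one square is *tapered* if

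$$
x_l\ge x_0\quad\text{and}\quad I^l_X\le I^l_{\max}-C_1x_l^{2-\kappa}\qquad\text{for all }l\in X.
$$

Color the cells by their coordinates modulo an integer $M$. A set is *sparse* if its links lie in distinct cells of one color. Since $\kappa>2$, we can fix $M$ so that each link of a sparse set receives at most $I_{\max}/2$ from that set.

**Algorithm 1** (one slot, in a square with $\nu$ links)

1. Put $B=2M^2\nu A_{\max}^2$ and $w_l=\min\{Q_l(t)/B,1\}$.
2. Find a tapered set $X$ of maximum weight.
3. Read a fresh uniformly random color from the shared seed, the same for all squares. Form $Y$ from a heaviest link in each nonempty cell of that color in the square.
4. Activate the heavier of $X$ and $Y$.

### C. Theoretical analysis and proof

**Lemma 6.** *Every feasible set in one square can be made tapered by deleting at most $\Gamma=O(\rho^2\varphi(\rho))$ links.*

*Proof.* Put $d_j=c_02^{j(1-2/\kappa)}$, where $c_0\le1$ is a positive constant small enough that

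$$
\eta Pr^\beta(3d_j)^{-\kappa}\ge C_12^{j(2-\kappa)}. \tag{3}
$$

Fix a constant $j_0$ with $2^{j_0}\ge x_0$ and $d_{j_0}\ge1$. Delete all links of depth below $2^{j_0}$. By Lemma 1 there are $O(K)$ of them.

For each $j\ge j_0$, the points of depth in $[2^j,2^{j+1})$ lie in four $K\times2^j$ rectangles. Partition this band into $O(K2^j/d_j^2)$ pieces, each contained in a square of side $d_j$. Delete one link from each piece that contains a link of the set.

A surviving link $l$ in this band has a deleted sender within $\sqrt2d_j+1\le3d_j$ of its receiver. By (3), its interference has dropped by at least $C_1x_l^{2-\kappa}$. So the remaining set is tapered. The number of deletions is

$$
O\Big(K\sum_{j\ge0:\ 2^j\le K}2^{j(4/\kappa-1)}\Big)=O(\rho^2\varphi(\rho)).\qquad∎
$$

**Theorem 2.** *Let $\rho\ge2$ and $L\ge\rho$. Algorithm 1 is $\rho$-localized and collision-free. Furthermore:*

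*(a) For every $\lambda\in\Lambda$, its long-run loss is $O(\varphi(\rho))$.*

*(b) There is a constant $\gamma>0$ such that $\sup_t\mathbb E\,Q_l(t)<\infty$ for all $l$ whenever $\lambda\in\gamma\Lambda$.*

*(c) For any weights in $[0,1]$, steps 2–4 give weight at least $\mathrm{OPT}-O(\varphi(\rho)L^2)$.*

*Proof.* We establish feasibility first and then bound the queues.

**Phase I.** The active set has at most $m_0$ links per cell. By Lemma 1, a link $l$ of a tapered set receives at most $C_1x_l^{2-\kappa}$ from other squares, so it succeeds.

The active sets of type $Y$ together form a sparse set, so each of their links receives at most $I_{\max}/2$ from them. Such a link is at distance at least $x_0$ from all active tapered links, which add at most $I_{\max}/2$. It therefore succeeds too.

As all transmissions succeed, each square evolves from its own inputs and the seed. Its diameter is at most $\rho$, so the policy is $\rho$-localized.

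**Phase II.** By Lemma 6, $w(X)$ is within $\Gamma$ of the largest weight of a feasible set in the square. Summing over the $O(L^2/\rho^2)$ squares proves (c).

Let $f(y)=y^2/(2B)$ for $y\le B$ and $f(y)=y-B/2$ for $y\ge B$. Put $V=\sum_lf(Q_l)$, summed over one square. We have $f'(Q_l)=w_l$, which vanishes at empty queues, and $f'$ is $(1/B)$-Lipschitz. A queue changes by at most $A_{\max}$ per slot. Conditioned on the past, the expected increment of $V$ is therefore at most

$$
w\cdot\lambda-\mathbb E\max\{w(X),w(Y)\}+\frac1{4M^2}. \tag{4}
$$

If $\lambda\in\Lambda$, then $w\cdot\lambda\le w(X)+\Gamma$, so (4) is at most $\Gamma+1$. Since $f(y)\ge y-B/2$, the expected backlog of the square at time $T$ is at most $(\Gamma+1)T+\nu B/2$. Summing over squares proves (a).

For (b), let $W$ be the sum, over the cells of the square, of the largest weight in the cell. Then $\mathbb E\,w(Y)=W/M^2$. Take $\gamma=1/(2m_0M^2)$. For $\lambda\in\gamma\Lambda$, Lemma 1 gives $w\cdot\lambda\le W/(2M^2)$. If $V>\nu B/2$, some weight equals 1, and (4) is at most $-1/(4M^2)$.

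By Hajek's theorem [5], a nonnegative process started at zero, with bounded increments and uniformly negative conditional drift above a fixed level, has uniformly bounded expectation. This proves (b). ∎

Call a network *hole-free* if every axis-parallel square of side $2b$ in $[0,L)^2$ contains a sender. The networks of Theorem 1 are hole-free.

**Corollary 1.** *On hole-free networks with $L\ge C_0\rho$ and weights in $[1/2,1]$, the best approximation ratio of a $\rho$-localized rule for MWISL is $1-\Theta(\varphi(\rho))$. As $\varepsilon\to0$, the radius needed for ratio $1-\varepsilon$ on all large such networks is*

$$
\Theta(\varepsilon^{-\kappa/(2\kappa-4)})\ \ (\kappa<4),\qquad \Theta(\varepsilon^{-1}\log\varepsilon^{-1})\ \ (\kappa=4),\qquad \Theta(\varepsilon^{-1})\ \ (\kappa>4).
$$

*Proof.* Lemma 1 gives $\mathrm{OPT}=O(L^2)$. There are $\Omega(L^2)$ nonempty cells, so some sparse set has weight $\Omega(L^2)$. Now apply Theorems 1(b) and 2(c). ∎

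### D. Time and communication complexity

A tapered set has at most $m_0K^2$ links, so enumeration finds $X$ in $(\nu+1)^{O(K^2)}$ operations. In each slot, a coordinator collects $\nu$ queue lengths and returns $\nu$ bits. We assume that this exchange within a square is available, and we do not charge it against throughput.

## V. Policies That Relay Information

The algorithms of [1] use shifting squares, current queues and the previous schedule. Information can therefore spread over time, which Definition 2 does not allow. We now give two bounds that cover such policies.

Join two links if their distance is at most $\rho$. A policy is *$\rho$-relaying* if it is as in Definition 2, except that each link may use the inputs of its whole connected component. The algorithms of [1] are of this kind, with $\rho$ the diameter of a square of their partition.

**Theorem 3.** *For $\rho$ at least a suitable constant and $L\ge C_0\rho$, the optimal worst-case long-run loss of a collision-free $\rho$-relaying policy, over all networks and all $\lambda\in\Lambda$, is $\Theta(\rho^{4/\kappa-2})$. This holds for every $\kappa>2$.*

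*Proof.* **Phase I (lower bound).** Use the lattice of Section III, tuned for the set of core sites. Let $\mathcal N_3$ have $\{p,q\}$ at each core site, and let $\mathcal N_4$ have only $q$ at each pinned site. Give every link rate 1. Each network is feasible by itself.

The two networks are more than $\rho$ apart. On their union, the policy therefore acts as it does on each separately, and the result must be feasible.

In a random slot before $T$, let $\mathcal T$ be the core sites with both links active, $\mathcal D$ the other core sites, and $\mathcal H$ the active pinned sites. Comparison with the reference schedule gives $0.9U_{\mathcal H}\le2.2U_{\mathcal D}$ on $\mathcal T$. So (1) holds.

Let $ek_0N^2$ be the expected number of silent links in the union. The losses on $\mathcal N_3$ and $\mathcal N_4$ sum to $\Omega(e)$, so we may assume $e\le1/16$. A box with at most $N^2/8$ silent links is mixed. The expected number of mixed boxes is thus at least $k_0/2$. Lemma 5(a) gives

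$$
ek_0N^2\ge\mathbb E|\mathcal D|=\Omega(k_0N^{4/\kappa}).
$$

As this holds for every $T$, one of the networks has long-run loss $\Omega(\rho^{4/\kappa-2})$.

**Phase II (upper bound).** Each component computes weights as in step 1 of Algorithm 1. It activates a heaviest set $X$ with $I^l_X\le I^l_{\max}-C_1\rho^{2-\kappa}$ for all $l\in X$. Each cell meets at most one component, so Lemma 1 shows that this is collision-free.

Tile the plane by squares of side $d=c_0\rho^{1-2/\kappa}$. For large $\rho$ we have $1\le d\le\rho/\sqrt2$, so each tile meets at most one component. As in Lemma 6, deleting one link of a feasible set from each occupied tile creates the required margin.

By the drift calculation of Theorem 2(a), a component meeting $j$ tiles has backlog growth rate at most $j+1\le2j$. The total is $O(L^2/d^2)=O(L^2\rho^{4/\kappa-2})$. ∎

On hole-free networks, a finite speed of information still forces a backlog.

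**Corollary 2.** *Suppose that each decision in slot $t$ depends only on the inputs within distance $\rho(t+1)$, the time, $L$ and the seed, where $\rho\ge2$. For every $T\ge1$ and $L\ge C_0\rho T$, there is a hole-free network with periodic arrivals on which the expected backlog per unit area at time $T$ is $\Omega(T\varphi(\rho T))$. On the same network, a central scheduler keeps every queue at most 1.*

*Proof.* During the first $T$ slots the policy is $\rho T$-localized, so Theorem 1(a) applies. The central scheduler uses the alternating schedules described after Table II. ∎

For fixed $\rho$, this backlog is $\Omega(T^{4/\kappa-1})$ when $\kappa<4$ and $\Omega(\log T)$ when $\kappa=4$.

## VI. Related Work

Tassiulas and Ephremides [2] established the throughput optimality of maximum weight scheduling. Shifted partitions go back to Hochbaum and Maass [3]. Tang et al. [4] and Sarkar and Ray [6] used partitions to approach full throughput under binary interference.

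Under physical interference, Le et al. [7] localized the interference constraints for longest-queue-first scheduling. Ásgeirsson, Halldórsson and Mitra [8] obtained a fraction of the capacity region independent of the network size, without topology information. A constant fraction is therefore already known for bounded length ratios. Theorem 2(b) only shows that such a guarantee is compatible with optimal loss.

The closest work is [1]. From it we take the model, the coordinators, and the division of a receiver's tolerance into inside and outside parts. Its analysis pays for the margin through the signal strengthening of Halldórsson and Wattenhofer [9], which loses a constant factor however small the margin is. Lemma 6 replaces that step.

On the side of limitations, Katz, Völker and Wagner [10] proved lower bounds for local interference models that are safe with respect to SINR. Halldórsson and Tonoyan [11] bounded how well conflict graphs can represent SINR constraints. Aggarwal, Avestimehr and Sabharwal [12] studied local views in an information-theoretic setting. Ganesan [13] showed, in an equal-power station model, that a uniform margin in all feasible sets makes the constraints local. To our knowledge, the optimal decay of the loss with the radius, and its transition at $\kappa=4$, were not previously known.

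Several of our tools are classical. Comparing instances with identical local views is standard in distributed computing [14]. Lemma 4 is an elementary estimate in the spirit of Cartan's lemma on potentials. The queue analysis is a Lyapunov drift argument [2], [15]. The three regimes of Lemma 5 resemble those for interface energies in nonlocal phase transitions [16], although we use no result from that theory.

## VII. Discussions

The loss is an aggregate measure. If the offered traffic lies in $\Lambda$ and totals $\Omega(L^2)$, Algorithm 1 carries a $1-O(\varphi(\rho))$ fraction of it. This does not imply that every queue is stable at a $1-O(\varphi(\rho))$ fraction of the capacity region. Our only guarantee for individual queues is Theorem 2(b).

The lower bounds are worst-case statements, and their receivers are placed with high precision. Theorem 2 applies to random deployments as well, but we prove no matching lower bound for them.

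Policies that learn from collisions or measure the received interference are outside our model, since the channel can bring them information from any distance. We have also not optimized the dependence of the constants on $R/r$ and $I_{\max}$.

## VIII. Conclusion

For planar networks with fixed physical parameters and a fixed interval of link lengths, we determined the order of the throughput per unit area that localized scheduling must lose. The loss comes from interfaces between schedules that are each optimal. For $\kappa>4$ the cost of an interface is concentrated near it. For $\kappa<4$ it is dominated by distances of order $\rho$, and for $\kappa=4$ every dyadic scale contributes equally. A tapered margin attains the bound in all three cases.

It remains open to find the optimal loss for random deployments, and for policies that can sense interference with limited precision.

## Appendix A. Proof of Lemma 2

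First take $\psi=0$. The distances relevant to (a) are $\tau$, $\tau$, $1/2$ and $h-1/2$. All are less than $h$.

For (b), consider two rays that meet at $120^\circ$. A point on each, at distance at least $\tau$ from the vertex, gives a pair at distance at least $\sqrt3\tau$. We apply this at two vertices.

- At $0$, with directions $1,\omega,\omega^{-1}$, it covers every interfering sender and receiver in $\{p_\pm,q\}$ and $\{p_\pm,g\}$.
- At $h+1$, with directions $-1,-\omega,-\omega^{-1}$, it covers every interfering sender and receiver in $\{p,q_\pm\}$.

In $\{p_\pm,q_\pm\}$, each receiver thus has one interferer at distance at least $\sqrt3\tau$. Comparing real parts shows that the other two are at distance at least $2\tau$.

All these distances $d$ exceed $h$, so $(h/d)^\kappa\le(h/d)^2$. Each receiver in the four sets therefore gets at most

$$
\frac{1/3+1/4+1/4}{0.95^2}\,I_{\max}<0.93\,I_{\max}.
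$$

In $\{p,q\}$, the receiver of $q$ is at distance $h+2>h$ from the sender of $p$.

These inequalities are strict, so they hold uniformly on some interval $[0,\psi_0]$ with $0<\psi_0<\pi$. The distance $|h+1-e^{i\psi}|$ equals $h$ at $\psi=0$ and exceeds $h$ at $\psi_0$. All distances in the gadget are bounded. A sufficiently small $\zeta>0$ now satisfies (b), (c) and (d). ∎

## Appendix B. Proof of Lemma 5

Put $\alpha=1/40$, and assume $k\ge1$.

**Part (a).** Each point of $\mathcal T$ in a mixed box has $U_{\mathcal H}\ge\alpha N^2(\sqrt2N)^{-\kappa}$. By (1), it has $U_{\mathcal D}=\Omega(N^{2-\kappa})$. Lemma 4 gives $k\alpha N^2=O(|\mathcal D|N^{2-4/\kappa})$. This proves (a), and also (b) for $\kappa<4$.

For the other cases we use a fact about grids.

**Fact.** *Suppose that each entry of an $s\times s$ grid is red, blue or both, and that each color occurs at least $\theta s^2$ times. Then at least $\theta s$ red entries are blue or share a side with a blue entry.*

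Indeed, any row or column containing both colors contains such an entry. At least $\theta s$ rows contain red. If all of them contain blue, we are done. Otherwise some row is entirely red. Then every column containing blue contains both colors, and there are at least $\theta s$ such columns.

**Part (b) for $\kappa>4$.** Color $\mathcal T$ red and $\mathcal H\cup\mathcal D$ blue. By the Fact, each of the $k$ boxes has at least $\alpha N$ points of $\mathcal T$ adjacent to $\mathcal H\cup\mathcal D$. At these points $U_{\mathcal D}\ge1/5$, either directly or by (1). Lemma 4 gives $|\mathcal D|=\Omega(kN)$.

**Part (b) for $\kappa=4$.** We may assume $|\mathcal D|\le kN\log N$. Let $m$ be the power of two in $[N^{4/5},2N^{4/5})$. Cut each box into *blocks* of $m\times m$ points. For a block $G$, let $\mathcal D_G$ be the set of points of $\mathcal D$ within distance $m$ of $G$.

*Step 1: distant defects are negligible.* Let $U^{\rm far}(z)$ be the part of $U_{\mathcal D}(z)$ due to points farther than $m$ from $z$. Then $\sum_zU^{\rm far}(z)=O(|\mathcal D|/m^2)$. Define

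$$
X=\mathcal D\cup\{z:U^{\rm far}(z)>\alpha/(500N^2)\}.
$$

It follows that $|X|=O(|\mathcal D|N^2/m^2)=O(kN^{7/5}\log N)$. Since $m^2\ge N^{8/5}$, for large $N_0$ at least half of the $k$ boxes contain at most $\alpha m^2/8$ points of $X$. Fix such a box.

*Step 2: one scale.* Let $x$ be a power of two with $m\le x\le N$, and cut the box into squares of $x\times x$ points. Color a square red if it has at least $\alpha x^2/2$ points of $\mathcal T$, and blue if it has at least $\alpha x^2/2$ points of $\mathcal H$.

Every square receives a color, because all but at most $\alpha x^2/8$ of its points lie in $\mathcal T\cup\mathcal H$. As the box is mixed, each color occurs on at least an $\alpha/2$ fraction of the squares. By the Fact, at least $\alpha N/(2x)$ red squares are blue or adjacent to a blue square.

A point $z\in\mathcal T$ in one of these squares has at least $\alpha x^2/2$ points of $\mathcal H$ within distance $\sqrt5x$. Hence $U_{\mathcal H}(z)\ge\alpha/(50x^2)$. If $z\notin X$ and $G$ is its block, then (1) and $x\le N$ give

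$$
U_{\mathcal D_G}(z)\ge\frac{\alpha}{250x^2}-\frac{\alpha}{500N^2}\ge\frac{\alpha}{500x^2}. \tag{5}
$$

A red square contains at least $\alpha x^2/(4m^2)$ blocks that have at least $\alpha m^2/4$ points of $\mathcal T$. Each such block has at least $\alpha m^2/8$ points of $\mathcal T\setminus X$. For these blocks in the squares found above, Lemma 4 and (5) give $\alpha m^2/8=O(|\mathcal D_G|x)$. Thus, for a constant $c_1>0$,

$$
\#\Big\{G\text{ in the box}:|\mathcal D_G|\ge\frac{c_1m^2}{x}\Big\}\ \ge\ \frac{\alpha^2Nx}{8m^2}. \tag{6}
$$

*Step 3: summing the scales.* For a fixed $G$, the values $c_1m^2/x$ that do not exceed $|\mathcal D_G|$ form a geometric sequence with sum at most $2|\mathcal D_G|$. Multiply (6) by $c_1m^2/x$ and sum over $x$. There are at least $\frac15\log_2N$ values of $x$, so

$$
2\sum_{G\text{ in the box}}|\mathcal D_G|\ \ge\ \frac{c_1\alpha^2}{40}\,N\log_2N.
$$

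The blocks are disjoint, so each point belongs to $O(1)$ of the sets $\mathcal D_G$. Summing over the at least $k/2$ boxes from Step 1 yields $|\mathcal D|=\Omega(kN\log N)$. ∎
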